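# Sharp Tree Size Exponents for Approximate and Exact Merged Knapsack Cover Inequalities on Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the merged knapsack cover inequalities of Vitor and Easton can shrink a branch and bound tree that branches on single variables. The instances follow the continuous version of the Chu–Beasley model, with a fixed number $m\ge2$ of constraints and $n\to\infty$ variables. With high probability, the smallest tree has $n^{m+o(1)}$ leaves without cuts. This remains true after adding every approximate inequality and every exact inequality whose cover and merging set are disjoint. Exact inequalities with one overlapping variable and suitably chosen merging sets reduce the size to $n^{\kappa_m+o(1)}$, for an explicit constant $\kappa_m$ between $m-1$ and $m-1+0.86/m$. A matching lower bound shows that no choice of rows, covers, merging sets, or overlaps improves this exponent. The results measure tree size and exclude the time needed to generate the cuts.

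**Keywords:** integer programming; branch and bound; merged knapsack cover inequalities; probabilistic analysis; lower bounds

**AMS Subject Classification:** 90C10; 90C27; 90C57; 60C05

## 1. Introduction

A multiple knapsack problem (MKP), also called a multidimensional knapsack problem, asks for the most profitable set of items that respects several capacities. Formally, it maximizes $c^Tx$ subject to $Ax\le b$ and $x\in\{0,1\}^n$, where $A\in\mathbb R_+^{m\times n}$. Let $N=\{1,\dots,n\}$, let $a_j$ be column $j$ of $A$, and let $A_i$ be row $i$. A set $C\subseteq N$ is a cover of row $i$ if $\sum_{j\in C}a_{ij}>b_i$. As in [1], all covers are minimal.

Vitor and Easton [1] combine a cover $C$ of row $i$, a merging set $M\subseteq N$, and a coefficient $\alpha\ge0$ into the merged knapsack cover (MKC) inequality
$$\sum_{j\in C\setminus M}x_j+\alpha\sum_{j\in M}a_{ij}x_j\le |C|-1. \tag{1}$$
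Its *overlap* is $|C\cap M|$. It is *valid* if it holds for every binary solution of $A_ix\le b_i$, and *exact* if $\alpha$ is the largest valid coefficient. For $|C\cap M|-1\le k\le|C|-1$, let $\theta_k$ be the capacity left by the $|C|-1-k$ lightest items of $C\setminus M$. A valid inequality is *approximate* if it has the coefficient from [1, Section 2.1], namely
$$\alpha=\min\{k/\theta_k:\ k\ge\max(1,|C\cap M|-1)\}.$$

The experiments in [1] add one such cut to instances of the type proposed by Chu and Beasley [2], and save about 8% to 15% of the solution time. On the benchmark instances, the approximate and exact coefficients coincided. Overlaps of 0, 1, and 2 performed similarly, and other overlapping strategies were left for future research. This paper asks how much the best use of these cuts can achieve, and whether exactness or overlap matters.

The model is the generator of [1] without rounding to integers. Fix $m\ge2$, $0\le\ell<1$, $0<\delta<1$, and $g>0$. Draw $a_{ij}$ uniformly from $[\ell,1]$ and $\gamma_j$ uniformly from $[0,1]$, all independently, and set
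$$b_i=\delta\sum_{j}a_{ij},\qquad c_j=\sum_i a_{ij}+g\gamma_j .$$
Add a family $\mathcal F$ of valid inequalities to the linear relaxation. A *tree* branches at each internal node on any one unfixed variable. Each leaf must be *pruned*, meaning that its relaxation is infeasible or has value at most the integer optimum. Let $\mathrm{BB}(\mathcal F)$ be the least number of leaves in such a tree, and define
$$\kappa_m=\min_{\beta>0}\left\{\frac{3m^2}{\pi^2}\,\beta+\int_{1/\ln2}^{\infty}\ln\left(1+e^{-\beta w}\right)dw\right\}. \tag{2}$$

This paper proves that $\ln \mathrm{BB}(\mathcal F)/\ln n$ converges in probability to the following limits as $n\to\infty$.

| Family $\mathcal F$ | Limit |
|---|---|
| No cuts | $m$ |
| All approximate MKC inequalities and all valid ones with overlap 0 | $m$ |
| All exact MKC inequalities with overlap 1 from a single row | $\kappa_m$ |
| All valid MKC inequalities | $\kappa_m$ |

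The integral in (2), taken from 0, equals $\pi^2/(12\beta)$, and $\ln2-s/2\le\ln(1+e^{-s})<\ln2$ for $s>0$. Therefore,
$$m-1<\kappa_m\le\sqrt{m^2+\pi^2/(12\ln^22)}-1<m-1+0.86/m .$$
Numerically, $\kappa_2\approx1.33$, $\kappa_5\approx4.16$, and $\kappa_{10}\approx9.08$. Merging can thus save a polynomial factor, but not with approximate coefficients and not without overlap. One overlapping variable already attains the best exponent.

Earlier lower bounds for trees concern hard instances with one constraint. Chvátal [3] gave exponential bounds when profits equal weights and the weights are very large. Gu, Nemhauser, and Savelsbergh [4] and Hunsaker and Tovey [5] obtained exponential bounds in the presence of lifted cover inequalities. For independent uniform profits and weights, Lueker [6] and Dyer and Frieze [7] bounded the integrality gap by $O(\ln^2n/n)$. The closest results are those of Dey, Dubey, and Molinaro [8] and Borst, Dadush, and Mikulincer [9]. They give polynomial upper bounds on trees without cuts in related random models, but do not identify the exponent. The effect of knapsack cuts on the Chu–Beasley instances has been studied experimentally [10].

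Several ideas used here come from earlier work. Counting nodes by reduced cost follows [7, 8]. The Fourier approach to rounding follows [9], with a rank classification of moments as in number partitioning [11] and the antichain argument of Erdős [12]. Capacities are tightened by subset sums in [13], and the random path in the lower bounds resembles the games of [14].

Section 2 develops the probabilistic tools. Section 3 proves the limits in the table. Section 4 concludes and lists open questions.

## 2. Reduced Costs and Subset Sums of Random Instances

Write $\lambda=\ln n$, $G=3m^2/\pi^2$, and $\sigma(s)=1/(1+e^{-s})$. Let $h(p)=-p\ln p-(1-p)\ln(1-p)$ and $H(x)=\sum_jh(x_j)$. Statements about random instances hold with probability tending to one (whp). Implied constants may depend on the model and on fixed parameters, but not on $n$ or on the sets of items considered.

### 2.1. *Reduced Costs*

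For $y\in\mathbb R^m$, let $d_j(y)=c_j-y^Ta_j$. Set $\bar x_j(y)=1$ if $d_j(y)>0$ and $\bar x_j(y)=0$ otherwise. Define
$$r(y)=b-A\bar x(y),\qquad L(y)=y^Tb+\sum_jd_j(y)^+.$$
By symmetry, $\mathbb E\,r(t\mathbf 1)$ is a multiple of $\mathbf 1$. It is negative at $t=1$ and positive for large $t$. Hence $\mathbb E\,r(y^0)=0$ for some $y^0=\bar y\mathbf 1$ with $\bar y>1$.

The pair $(a_j,d_j(y))$ is uniform on a parallelepiped, and $d_j(y^0)$ takes both signs. So, for $(y,s)$ in a fixed neighborhood of $(y^0,0)$, the column $a_j$ conditioned on $d_j(y)=s$ is uniform on a convex set of volume $\Omega(1)$. On this neighborhood there is a constant $\zeta>0$ with
$$\left|\mathbb E\left[e^{\mathrm it^Ta_j}\mid d_j(y)=s\right]\right|\le(1+\zeta|t|^2)^{-1/2}\qquad(t\in\mathbb R^m). \tag{3}$$
Indeed, integration along lines parallel to $t$ bounds the left side by $O(1/|t|)$. For bounded $t$, it is $1-\Omega(|t|^2)$ because $t^Ta_j/|t|$ has bounded density and range.

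Let $\rho>0$ be the density of $d_1(y^0)$ at zero, and scale the reduced costs to $w_j=2\rho n\,d_j(y)/\lambda$. Call item $j$ *far* if $|w_j|>\lambda^2$. The *core data* of $y$ consist of all $d_j(y)$ and the columns of the items that are not far. Let $Y$ be the set of points of $n^{-1}\mathbb Z^m$ within distance $2\lambda/\sqrt n$ of $y^0$.

**Lemma 2.1.** *(i) Whp, some $y\in Y$ has $|r(y)|=o(\lambda)$.*

*(ii) For each $y\in Y$, let $B_y\subseteq[-\lambda,\lambda]^m$ be determined by the core data of $y$. If $\mathbb E\,\mathrm{vol}(B_y)\le n^{-\Omega(1)}$ uniformly in $y$, then whp $r(y)\notin B_y$ for all $y\in Y$.*

*Proof.* (i) Let $|y-y^0|=\lambda/\sqrt n$. Then $L(y)-L(y^0)$ is a sum of $n$ independent terms of size $O(\lambda/\sqrt n)$. Its mean is
$$n\,\mathbb E\left[|d_1(y)|\,\mathbf 1\{\bar x_1(y)\ne\bar x_1(y^0)\}\right]=\Omega(\lambda^2).$$
By Hoeffding's inequality, it exceeds half its mean with probability $1-e^{-\Omega(\lambda^2)}$. Since $L$ is convex and $O(n)$-Lipschitz, a net of mesh $1/n$ shows that whp $L$ has a minimizer $y^*$ inside this sphere. By optimality, some $x^*\in[0,1]^n$ satisfies $Ax^*=b$ and agrees with $\bar x(y^*)$ wherever $d_j(y^*)\ne0$.

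Let $y\in Y$ be nearest to $y^*$. Then $x_j^*\ne\bar x_j(y)$ only if $|d_j(y)|\le m/n$. For each fixed $y$, the number of such $j$ is binomial with bounded mean, so it exceeds $\lambda/\sqrt{\ln\lambda}$ with superpolynomially small probability. A union bound proves (i).

(ii) Except with probability $e^{-\Omega(n)}$, there are $\Omega(n)$ far items to which (3) applies. Given the core data, the terms of $r(y)=\sum_j(\delta-\bar x_j)a_j$ are independent. Fourier inversion therefore bounds its conditional density by $O(n^{-m/2})$. Since $|Y|=O(n^{m/2}\lambda^m)$, a union bound proves (ii). □

From now on, $y$ is a point given by (i). Part (ii), with $B_y$ empty or the whole box, gives a transfer rule. A property of the core data that fails with probability $n^{-\Omega(1)}$ for each fixed $y$ holds whp at the chosen $y$.

Let $a^0$ have the law of $a_1$ given $d_1(y^0)=0$. For every fixed measurable $f$ with $|f(w,a)|=O(e^{-\Omega(|w|)})$,
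$$\sum_jf(w_j,a_j)=\frac\lambda2\int_{-\infty}^\infty\mathbb Ef(w,a^0)\,dw+o(\lambda). \tag{4}$$
For fixed $y$, dominated convergence gives the mean, and Bernstein's inequality bounds the probability of a deviation $\varepsilon\lambda$ by $n^{-\Omega(1)}$. The transfer rule then gives (4). Similarly, only $O(\lambda^3)$ items are not far.

For a constant $W$, let $J=\{j:|w_j|\le W\}$, so $|J|=(W+o(1))\lambda$. Applying (4) to a finite net of slabs gives the following property.

> **Spread.** For every $\varepsilon>0$, every slab of sufficiently small constant width contains at most $\varepsilon\lambda$ of the columns $a_j$, $j\in J$.

Suppose $F\subseteq J$ and $|F|=\Omega(\lambda)$. By spread, $F$ has weight $\Omega(\lambda)$ in every row, and the least eigenvalue of $A_FA_F^T$ is $\Omega(\lambda)$. Thus $Ax$ can be changed by any vector $v$ by adding $A_F^T(A_FA_F^T)^{-1}v$ to the coordinates in $F$. This *correction* moves each coordinate by $O(|v|/\lambda)$.

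For $x\in[0,1]^n$, define its reduced cost and its loss by
$$R(x)=\sum_j|w_j||x_j-\bar x_j|=w^T(\bar x-x),$$
$$\Delta(x)=\frac{2\rho n}{\lambda}\left(L(y)-c^Tx\right)=R(x)+\frac{2\rho n}{\lambda}\,y^T(b-Ax). \tag{5}$$
Let $\Delta^*$ be the loss of an optimal integer solution. A node is pruned if, and only if, every point of its relaxation has loss at least $\Delta^*$.

Two consequences of (4) are used repeatedly. First, fix $u\ge0$ and $G',\beta>0$. The number of binary assignments to $\{j:|w_j|>u\}$ with reduced cost at most $G'\lambda$ is at most
$$e^{\beta G'\lambda}\prod_{|w_j|>u}\left(1+e^{-\beta|w_j|}\right)=n^{\beta G'+\int_u^\infty\ln(1+e^{-\beta w})\,dw+o(1)}. \tag{6}$$
For $u=0$, $G'=G$, and $\beta=\beta_0:=\pi^2/(6m)$, the exponent is $m+o(1)$.

Second, define $q=q(\beta,W)$ by $q_j=\sigma(\beta w_j)$ on $J$ and $q_j=\bar x_j$ elsewhere. Then
$$H(q)=\lambda\int_0^Wh(\sigma(\beta w))\,dw+o(\lambda),\quad R(q)=\lambda\int_0^Ww\,\sigma(-\beta w)\,dw+o(\lambda),\quad|b-Aq|=o(\lambda). \tag{7}$$
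The last estimate holds because $q_j-\bar x_j$ is an odd function of $w_j$. As $W\to\infty$, the two integrals tend to $\pi^2/(6\beta)$ and $\pi^2/(12\beta^2)$. At $\beta_0$, these values are $m$ and $G$.

### 2.2. *Rounding Points of Large Entropy*

A tree may choose its free variables after seeing the instance. The following lemma therefore treats all subsets of $J$ at once.

**Lemma 2.2.** *Fix $W,\varepsilon>0$, a set $I$ of $k$ rows, and $\eta\in\{1/n,1/\lambda\}$. Whp the following holds for every $F\subseteq J$. Let $p$ be binary outside $F$, with $p_j\in[\varepsilon,1-\varepsilon]$ on $F$ and $H(p)\ge k\ln(1/\eta)+\varepsilon\lambda$. Then some binary $X$, equal to $p$ outside $F$, satisfies*
$$\|A_I(X-p)\|_\infty\le\eta\quad\text{and}\quad R(X)\le R(p)+\varepsilon\lambda .$$

*Proof.* Restrict vectors to $F$, and restrict $A$ to the rows $I$ and the columns $F$. Assume $|J|\le2W\lambda$, and observe that $|F|\ge\varepsilon\lambda$.

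*Discretization.* Take a grid of small constant mesh in $[0,1]^F$. The part of the cell of $p$ on which $Ax=Ap$ has a vertex with at most $k$ coordinates off the grid. Rounding these gives a grid point $p'$ with $\|A(p'-p)\|_\infty\le k$. For a small enough mesh,
$$p_j'\in[\varepsilon/2,1-\varepsilon/2],\qquad H(p')\ge k\ln(1/\eta)+3\varepsilon\lambda/4,\qquad|w^T(p'-p)|\le\varepsilon\lambda/2.$$
Let $\tau\in\eta\mathbb Z^k$ be nearest to $Ap$. The triple $(F,p',\tau)$ lies in a list of size $n^B$, where $B$ is a constant and the list depends only on $J$.

Let $\mu$ be the product measure on $\{0,1\}^F$ with mean $p'$. Let $\nu$ be its restriction to the vectors with $\mu(X)\le\eta^kn^{-\varepsilon/2}$ and $|w^T(X-p')|\le\varepsilon\lambda/2$. By Hoeffding's inequality, the omitted mass is $n^{-\Omega(1)}$. Take a smooth even probability density $\phi$ supported in $[-1/2,1/2]^k$. It suffices to show that
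$$\left(\frac{2\pi}{\eta}\right)^k\sum_X\nu(X)\,\phi\!\left(\frac{AX-\tau}{\eta}\right)=\int_{\mathbb R^k}\hat\phi(\eta t)\sum_X\nu(X)e^{\mathrm it^T(AX-\tau)}\,dt$$
is positive. For a constant $\Theta$ chosen below, split the integral into real parts $Z_0$ over $\|t\|_\infty\le\Theta$ and $Z_1$ over the rest.

*Low frequencies.* Replacing $\nu$ by $\mu$ changes $Z_0$ by $n^{-\Omega(1)}$. Spread, applied to the boundedly many relevant hyperplanes $t^Ta\in2\pi\mathbb Z$, gives
$$\left|\mathbb E_\mu e^{\mathrm it^TAX}\right|\le\exp\Big(-\sum_jp_j'(1-p_j')(1-\cos t^Ta_j)\Big)\le e^{-\Omega(\lambda|t|^2)}.$$
Substitute $t=s/\sqrt\lambda$. Since $|Ap'-\tau|=O(1)$, Taylor expansion shows that the integrand is $\exp(-s^T\Sigma s/(2\lambda))+o(1)$, uniformly for bounded $s$. Here $\Sigma=\mathrm{Cov}_\mu(AX)$ has norm $O(\lambda)$. Hence $Z_0=\Omega(\lambda^{-k/2})$.

*High frequencies.* Fix $y$, condition on all $d_j(y)$, and fix a triple. For even $K$, (3) gives
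$$\mathbb EZ_1^K\le\int\prod_{l=1}^K|\hat\phi(\eta t_l)|\sum_{X^1,\dots,X^K}\prod_l\nu(X^l)\prod_{j\in F}\Big(1+\zeta\Big|\sum_lX_j^lt_l\Big|^2\Big)^{-1/2}dt,$$
where every $\|t_l\|_\infty>\Theta$. Let $U(t)=\{u\in\{0,1\}^K:\|\sum_lu_lt_l\|_\infty<\Theta/2\}$. Call $j$ *exceptional* if $(X_j^1,\dots,X_j^K)\notin U(t)$. Terms with more than $\varepsilon\lambda/4$ exceptional indices contribute
$$O(n^{kK})\,(1+\zeta\Theta^2/4)^{-\varepsilon\lambda/8}. \tag{8}$$

For the other terms, fix the exceptional set, in at most $2^{|J|}$ ways, and the set $U=U(t)$, in $O(1)$ ways. Let $e$ be the codimension of the span of $U$. Choose $K-e$ coordinates onto which this span projects bijectively. Once the other $e$ vectors $t_l$ are given, the chosen ones lie in a set of bounded volume. So the integral of $\prod_l|\hat\phi(\eta t_l)|$ over $\{U(t)=U\}$ is $O(\eta^{-ke})$. The mass of the tuples $(X^l)$ is now bounded in two ways.

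First, the $K-e$ chosen vectors $X^l$ determine the others outside the exceptional set. Each of the others thus has mass at most $2^{\varepsilon\lambda/4}\eta^kn^{-\varepsilon/2}$. The contribution is
$$O\left(2^{|J|}n^{-\varepsilon e/4}\right). \tag{9}$$

Second, at least $K/(2k)$ of the $t_l$ have entries of the same sign and of size above $\Theta$ in a common coordinate. After the other entries of $u$ are fixed, the members of $U$ form an antichain. By the LYM inequality, the probability of an antichain under independent identical Bernoulli trials is at most the largest binomial probability. So each $j$ is nonexceptional with $\mu^{\otimes K}$-probability at most $D/\sqrt K$, independently, where $D$ depends only on $k$ and $\varepsilon$. The contribution is therefore also
$$O\left(2^{|J|}n^{ke}(D/\sqrt K)^{3\varepsilon\lambda/4}\right). \tag{10}$$

Choose $e_0$ so that (9) is $O(n^{-B-1})$ for $e\ge e_0$. Then choose $K$ so that (10) is $O(n^{-B-1})$ for $e<e_0$. Finally, choose $\Theta$ so that (8) is $O(n^{-B-1})$. Markov's inequality gives $|Z_1|\le\lambda^{-k}$ for all triples, except with probability $n^{-\Omega(1)}$. The transfer rule completes the proof. □

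The pruning threshold follows from this lemma and the count (6).

**Lemma 2.3.** *Whp, $\Delta^*=(G+o(1))\lambda$.*

*Proof.* Let $G'<G$. By (6) at $\beta_0$, at most $n^{m-\Omega(1)}$ binary vectors have $R(X)\le G'\lambda$, and they agree with $\bar x$ on far items. If one is feasible with loss at most $G'\lambda$, then (5) gives $r(y)\in A(X-\bar x)+[0,\lambda^3/n]^m$. These boxes have total volume $n^{-\Omega(1)}$, so Lemma 2.1(ii) excludes this event.

Conversely, take $\beta$ slightly below $\beta_0$ and $W$ large. By (7), $H(q)\ge(m+\Omega(1))\lambda$, and $R(q)/\lambda$ is arbitrarily close to $G$. Correct $q$ to a point $p$ with $Ap=b-\mathbf 1/n$. Lemma 2.2, with all rows, $\eta=1/n$, and small $\varepsilon$, gives a feasible $X$ with slacks at most $2/n$. Its loss is at most $R(q)+\varepsilon\lambda+o(\lambda)$. □

## 3. Branching with Merged Knapsack Cover Inequalities

Call $x$ *interior on* $F\subseteq J$ if $Ax\le b$, $x$ is binary outside $F$, and $x_j\in[\varepsilon,1-\varepsilon]$ on $F$ for a fixed $\varepsilon>0$. An MKC inequality can cut off such a point only by merging almost all of $F$.

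**Lemma 3.1.** *Whp, if a point that is interior on $F$ violates a valid inequality (1), then $|F\setminus M|=o(\lambda)$.*

*Proof.* Otherwise, the coefficients of (1) are constant on a set $F'\subseteq F$ of size $\Omega(\lambda)$. Move $\varepsilon$ from each item in the heavier half of $F'$ to a different item in the lighter half. This preserves the left side of (1). By spread, it lowers the activity of row $i$ by $\Omega(\lambda)$.

Thus some point of $\{x\in[0,1]^n:A_ix\le b_i-1\}$ violates (1), and so does a vertex of this polytope. The vertex has at most one fractional coordinate. Rounding it up gives a binary solution of row $i$ that violates (1), a contradiction. □

Both lower bounds use the following random path. Fix an instance and a tree. Draw a binary vector $X$ with independent coordinates and mean $q=q(\beta,W)$, and follow it to a leaf. Let $F$ be the set of variables of $J$ that are free at this leaf. Let $\hat x$ equal $q$ on $F$ and $X$ elsewhere.

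The sums of $(X_j-q_j)a_j$ and $(X_j-q_j)w_j$ over $J\setminus F$ are stopped martingales with variance $O(\lambda)$. With probability at least $1/2$, both have norm at most $\lambda^{2/3}$. Call such a leaf *typical*. At a typical leaf,
$$|b-A\hat x|=o(\lambda),\qquad R(\hat x)=R(q)+o(\lambda). \tag{11}$$
The logarithm of the probability of reaching it is
$$\sum_{j\in J\setminus F}\big(\beta w_j(X_j-q_j)-h(q_j)\big)=H(\hat x)-H(q)+o(\lambda).$$
Consequently,
$$\ln(\text{number of leaves})\ge H(q)-\max_{\text{typical leaves}}H(\hat x)-o(\lambda). \tag{12}$$

### 3.1. *Approximate Merging and Merging without Overlap*

Let $\mathcal F_0$ consist of all approximate MKC inequalities and all valid MKC inequalities with overlap 0.

**Lemma 3.2.** *Whp, every point that is interior on a set $F$ of size $\Omega(\lambda)$ satisfies $\mathcal F_0$.*

*Proof.* Suppose such a point $x$ violates a member (1) of $\mathcal F_0$. Let $\theta(\cdot)$ interpolate the numbers $\theta_k$ linearly. This function is concave and increasing, with slope at most 1. Put $k=|C|-1-\sum_{j\in C\setminus M}x_j$. Row $i$ gives $\sum_{j\in M}a_{ij}x_j\le\theta(k)$. The violation and Lemma 3.1 then imply
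$$\alpha\theta(k)>k,\qquad\theta(k)=\Omega(\lambda). \tag{13}$$

Assume the inequality is approximate. By interpolation, $\alpha\theta(k)\le k$ whenever $k\ge\max(1,|C\cap M|-1)$. Since $k\ge|C\cap M|-1$ always holds, $k<1$ and the overlap is at most 1. Because $C$ is a cover, $\theta(k)\le\theta_1\le2$, which contradicts (13).

Assume the overlap is 0. By minimality, $\theta_0$ is at least the difference between the largest and smallest weights in $C$. The weights of the row are uniformly distributed and $|C|\ge b_i=\Omega(n)$, so $\theta_0=\Omega(1)$. Also $\theta_0\le1$, so (13) gives $k=\Omega(\lambda)$.

Choose an integer $k'=\Omega(\lambda)$ such that $k'\le k/2$ and $\theta_{k'}$ is at most half the weight of $F\cap M$. Concavity gives $\theta_{k'}\ge k'b_i/|C|=\Omega(\lambda)$. Apply Lemma 2.2, with row $i$ and $\eta=1/\lambda$, to the vector that is constant on $F\cap M$, is zero elsewhere, and has weight $\theta_{k'}-1/\lambda$. This yields a subset of $M$ with weight in $[\theta_{k'}-2/\lambda,\theta_{k'}]$. The subset fits together with the $|C|-1-k'$ lightest items of $C$, so validity gives $\alpha(\theta_{k'}-2/\lambda)\le k'$. By concavity,
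$$\theta_{k'}-\frac2\lambda\ge\frac{k'}k\,\theta(k)+\frac{\theta_0}2-\frac2\lambda\ge\frac{k'}k\,\theta(k).$$
Thus $\alpha\theta(k)\le k$, which again contradicts (13). □

Observe that the interpolation step applies to every instance. It shows that an approximate inequality with overlap at least 2 is always implied by the linear relaxation.

**Theorem 3.3.** *In the random model of Section 1, whp $\mathrm{BB}(\mathcal F)=n^{m+o(1)}$ for every $\mathcal F\subseteq\mathcal F_0$.*

*Proof.* Fix $\varepsilon>0$. For the upper bound, branch in order of decreasing $|w_j|$. Call a node *cheap* if its fixed variables have reduced cost at most $(G+\varepsilon)\lambda$. Every other node is pruned, by Lemma 2.3. While far items are being fixed, each level has one cheap node. By (6), each of the other $O(\lambda^3)$ levels has at most $n^{m+O(\varepsilon)}$.

For the lower bound, take $\beta$ slightly above $\beta_0$ and $W$ large, so that $H(q)\ge(m-\varepsilon)\lambda$ and $R(q)\le(G-\Omega(1))\lambda$. Suppose a typical leaf has $H(\hat x)\ge\varepsilon\lambda$. Then $|F|\ge\varepsilon\lambda$. By (11), a correction on $F$ turns $\hat x$ into an interior point $x$ with $Ax=b$ and $\Delta(x)<\Delta^*$. This point respects the fixings of the leaf, and it satisfies $\mathcal F_0$ by Lemma 3.2. So the leaf is not pruned, a contradiction. Now (12) gives at least $n^{m-2\varepsilon-o(1)}$ leaves. □

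### 3.2. *Exact Merging with One Overlapping Variable*

Without overlap, minimality keeps $\theta_0$ bounded away from zero. One overlapping variable allows $\theta_0$ to be nearly zero, and the exact coefficient can then detect very small gaps between subset sums.

**Theorem 3.4.** *In the random model of Section 1, let $\mathcal F_1$ be the family of exact MKC inequalities of row 1 with overlap 1. Whp, $\mathrm{BB}(\mathcal F_1)\le n^{\kappa_m+o(1)}$. Merging sets of size $O(\ln n)$ suffice.*

*Proof.* All weights refer to row 1, and $a(S)$ denotes the weight of $S$. Put $\omega=\lambda^2/n$ and $\omega'=\lambda^6/n$. Call a far item a *far zero* or a *far one* according to $\bar x_j$.

*Available items.* Recall that $d_j(y^0)=g\gamma_j-(\bar y-1)\sum_ia_{ij}$. An item with $\gamma_j$ near 0 and $a_{2j}$ near 1 is a far zero, whatever its weight. An item with $\gamma_j$ near 1 and $a_j$ near $\ell\mathbf 1$ is a far one. Chernoff bounds therefore give the following for some constant $\ell_1>\ell$.

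- Every subinterval of $[\ell,1]$ of length $\omega$ contains the weights of $\Omega(\lambda^2)$ far zeros.
- Every subinterval of $[\ell,\ell_1]$ of length $\omega$ contains the weights of $\Omega(\lambda^2)$ far ones.
- The items lighter than $\omega$ have total weight $O(\lambda^4/n)$.

Fix $v\in(\ell,\ell_1)$ such that neither $sv$ nor $sv+\ell$ is an integer for any integer $s\ge1$. Since $v$ is irrational, there is an $s_0$ such that $0,v,\dots,s_0v$ meet every interval of length $(\ell_1-\ell)/3$ modulo 1. Let
$$Z=\{z+sv+e\ell:\ z,s,e\in\mathbb Z,\ |s|\le s_0,\ |e|\le1\}.$$

*The tree.* Fix $\varepsilon>0$, and let $F_0=\{j:|w_j|\le(1-\varepsilon)/\ln2\}$, so that $2^{|F_0|}=n^{1-\varepsilon+o(1)}$. Branch in the order used in Theorem 3.3, and stop at pruned nodes. By (2) and (6), at most $n+n^{\kappa_m+O(\varepsilon)}$ cheap nodes occur until only $F_0$ is free.

Given the reduced costs, each weight in $F_0$ has bounded density. A union bound and the transfer rule show that
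$$\text{no nonempty } S\subseteq F_0 \text{ has } a(S) \text{ within } 2\omega' \text{ of } Z. \tag{14}$$

Let $\mathcal X$ be the set of binary vectors whose part outside $F_0$ has reduced cost at most $(G+\varepsilon)\lambda$. Then $|\mathcal X|\le n^{\kappa_m+1+O(\varepsilon)}$. Call $X\in\mathcal X$ *bad* if $b_1-A_1X$ is within $2\omega'$ of $Z$. Since $b-AX=r(y)-A(X-\bar x)$, the values of $r(y)$ in $[-\lambda,\lambda]^m$ that make a given $X$ bad have volume $O(\omega'\lambda^m)$. The values that make more than $n^{\varepsilon-1}|\mathcal X|$ vectors bad thus have volume $n^{-\Omega(1)}$. By Lemma 2.1(ii), at most $n^{\kappa_m+O(\varepsilon)}$ vectors are bad.

Each bad vector completes one node on each of the last $O(\lambda)$ levels, and $\kappa_m>1$. It therefore suffices to prune every cheap node that has free set $F\subseteq F_0$ and no bad completion.

*The cut.* Let $\tau$ be the capacity of row 1 left by the fixed variables. If $\tau<0$, the node is infeasible. If $\tau>|F|+1$, it is pruned by (5). Otherwise, let $\tau^+$ be $\tau$ plus the weight of the items that are fixed to 1 and lighter than $\omega$. Put $\ell'=\max(\ell,\omega)$, and proceed as follows.

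1. Choose integers $0\le s\le s_0$ and $k$ with $k-\tau^+-sv$ in the middle third of $[\ell,\ell_1]$. Then $1\le k=O(\lambda)$.
2. Let $Q$ consist of $k$ far zeros with weights in $[1-\omega,1]$.
3. Let $V$ consist of $s$ far ones with weights in $[v,v+\omega]$ and one more far one $j'$, chosen so that $\theta_0:=\tau^++a(V)-a(Q)\in[\omega,2\omega]$.
4. Let $P$ consist of $Q$ and the items outside $V$ that are fixed to 1 and weigh at least $\omega$. Then $b_1-a(P)=\theta_0$.
5. Choose a far zero $j^*$ with weight in $(\theta_0+\ell'-\omega,\theta_0+\ell']$. Set $C=P\cup\{j^*\}$ and $M=F\cup V\cup\{j^*\}$.

The excess $a(C)-b_1$ lies in $(0,\ell']$, and every item of $C$ weighs at least $\ell'$. So $C$ is a minimal cover, and $C\cap M=\{j^*\}$. Furthermore,
$$a(V)=k-\tau+O(\lambda^4/n). \tag{15}$$

*Validity.* No subset of $M$ has weight within $\omega'$ of a positive integer. To see this, let $S$ be its part in $F$. If the subset omits $j'$, its weight is $a(S)+s'v+e\ell+O(\omega)$, with $0\le s'\le s_0$ and $e\in\{0,1\}$. The claim follows from (14) when $S\ne\emptyset$, and from the choice of $v$ and $\ell<1$ when $S=\emptyset$. If the subset contains $j'$, then (15) places its weight within $O(\lambda^4/n)$ of $a(S)-\tau+Z$. The claim follows because $\tau-a(S)$ is the slack of a completion that is not bad.

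Let $\alpha=1+\omega'/|M|$. Consider a binary solution of row 1 that omits $k'$ items of $P$, and let $u$ be its weight in $M$. Then $u\le\theta_0+k'$. If $k'=0$, then $u=0$, because every item of $M$ is heavier than $\theta_0$ by (14) and the construction. If $k'\ge1$, the claim gives $u\le k'-\omega'$, so $\alpha u\le u+\omega'\le k'$. Thus (1) is valid, and the exact coefficient is at least $\alpha$.

*Pruning.* At the node, exactly $k$ items of $P$ are fixed to 0, and the others are fixed to 1. The exact inequality gives $\sum_{j\in M}a_{1j}x_j\le k/\alpha$. By (15), every point of the relaxation satisfies
$$b_1-A_1x=\tau+a(V)-\sum_{j\in M}a_{1j}x_j\ge k-\frac k\alpha-O\!\left(\frac{\lambda^4}n\right)=\Omega\!\left(\frac{\lambda^5}n\right).$$
By (5), its loss is $\Omega(\lambda^4)$, which exceeds $\Delta^*$. So the node is pruned. □

### 3.3. *A Lower Bound for All Merged Knapsack Cover Inequalities*

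The preceding tree leaves the variables with the smallest $|w_j|$ for last. Another tree could leave a set whose residual capacities are unusually tight or unusually loose. The next lemma is used to show that this does not help. Define
$$\psi_1(s,t)=\ln(1+e^t)-t\sigma(s),\qquad\psi_2(s,t)=(s-t)^+-(s-t)\sigma(s).$$

**Lemma 3.5.** *Let $0<\xi_1<1<\xi_2$. For $k=1,2$, the function*
$$\Phi_k(t)=\int_{-\infty}^\infty\big(h(\sigma(s))-\xi_k\psi_k(s,t)\big)^+ds$$
*attains its maximum at $t=0$.*

*Proof.* Both functions are even, because $\psi_k(-s,-t)=\psi_k(s,t)$.

Assume $k=1$ and $t>0$. As functions of $\sigma(s)$, $h$ is concave, and $\psi_1$ is affine and positive on $[0,1]$. They agree at $s=t$. So the integrand is positive on a bounded interval $S_t$ containing $t$, and
$$\Phi_1'(t)=\xi_1\int_{S_t}(\sigma(s)-\sigma(t))\,ds.$$
For $u>0$, one has $\sigma(t+u)+\sigma(t-u)\le2\sigma(t)$. Thus $\Phi_1'(t)\le0$, provided that $t+u\in S_t$ implies $t-u\in S_t$.

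To prove this implication, put $p=\sigma(t)$, $T=2p-1$, and $z=\tanh((s-t)/2)$. Then $\sigma(s)=p(1+z)/(1+Tz)$, and
$$\begin{aligned}(1+Tz)\big(\psi_1-h(\sigma(s))\big)&=p(1+z)\ln(1+z)+(1-p)(1-z)\ln(1-z)-(1+Tz)\ln(1+Tz)\\&=\sum_{l=2,4,\dots}\frac{(1-T^l)z^l}{l(l-1)}\Big(1-\frac{l-1}{l+1}Tz\Big).\end{aligned}$$
Write this sum as $U(z)(1-\chi(z)Tz)$. Here $U$ is even and nonnegative. The function $\chi$ is a weighted mean of the increasing sequence $(l-1)/(l+1)$, so it is even and increases with $|z|$. The function $(1+Tz)\psi_1$ is affine in $z$ and agrees with the sum at $z=\pm1$. Therefore,
$$1-\frac{h(\sigma(s))}{\psi_1(s,t)}=\frac{U(z)}{U(1)}\cdot\frac{1-\chi(z)Tz}{1-\chi(1)Tz}.$$
The last factor is at least 1 for $z>0$ and at most 1 for $z<0$. The implication follows.

Assume $k=2$. For $s\ge t$, $\psi_2=(s-t)\sigma(-s)$, and the derivative of $h(\sigma(s))/\sigma(-s)$ is $e^s\ln(1+e^{-s})<1<\xi_2$. By this and symmetry, the integrand is positive exactly on a bounded interval $(s_1,s_2)$ containing $t$. Dominated convergence gives $\Phi_2(t)\to0$ as $|t|\to\infty$, so it suffices to show that every critical point is 0.

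Put $u=\sigma(s_1)$ and $v=\sigma(-s_2)$, so $u+v<1$. Then
$$\frac{\Phi_2'(t)}{\xi_2}=\int_t^{s_2}\sigma(-s)\,ds-\int_{s_1}^t\sigma(s)\,ds=\ln\frac{1-v}{1-u}-t.$$
At a critical point, the equations for the two endpoints become
$$h(u)=\xi_2u\ln\frac{1-v}u,\qquad h(v)=\xi_2v\ln\frac{1-u}v.$$
If $t\ne0$, then $u\ne v$, and by symmetry one may assume $u<v$. The function
$$D(x)=u\,h(x)\ln\frac{1-x}u-h(u)\,x\ln\frac{1-u}x$$
vanishes at the four points $0<u<v<1-u$, and $D'(1-u)=0$. By Rolle's theorem, $D''$ has three zeros in $(0,1-u)$, so $((1-x)D'')'$ has two. However, with $z=x/(1-x)$,
$$x^2\big((1-x)D''(x)\big)'=u\big(3z-\ln(1+z)-z^2\ln(1+1/z)\big)-u\ln u-h(u).$$
The expression in parentheses on the right has derivative $3+\frac{z-1}{z+1}-2z\ln(1+1/z)>0$. The right side thus has at most one zero, a contradiction. □

**Theorem 3.6.** *In the random model of Section 1, whp every family $\mathcal F$ of valid MKC inequalities has $\mathrm{BB}(\mathcal F)\ge n^{\kappa_m-o(1)}$.*

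*Proof.* Put $w_0=1/\ln2$, and let $\beta$ attain the minimum in (2). Stationarity and the identity $h(\sigma(s))=\ln(1+e^{-s})+s\sigma(-s)$ give
$$\int_{w_0}^\infty w\,\sigma(-\beta w)\,dw=G,\qquad\int_{w_0}^\infty h(\sigma(\beta w))\,dw=\kappa_m.$$
Let $R_0$ and $H_0$ be the corresponding integrals over $[0,w_0]$. Fix $\varepsilon>0$. For large $W$, (7) gives
$$H(q)\ge(\kappa_m+H_0-\varepsilon)\lambda,\qquad R(q)\le(G+R_0+o(1))\lambda.$$
By (12), it suffices to show that no typical leaf has $H(\hat x)\ge(H_0+\varepsilon)\lambda$. For contradiction, take such a leaf. Its set $F$ has size $\Omega(\lambda)$.

*Two estimates.* Let $\xi_k=h(\sigma(\beta w_0))/\psi_k(\beta w_0,0)$. The ratio $h(\sigma(s))/\psi_k(s,0)$ is even and decreases in $|s|$. For $k=1$, it is below 1 when $s\ne0$. For $k=2$ and $s>0$, it equals $1+(1+e^s)\ln(1+e^{-s})/s$. Hence Lemma 3.5 applies, and
$$\Phi_1(0)=2\beta(H_0-\xi_1),\qquad\Phi_2(0)=2\beta(H_0-\xi_2\beta R_0).$$
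For $\mu\in\mathbb R^m$, (4) and Lemma 3.5 give
$$H(\hat x)-\xi_k\sum_{j\in F}\psi_k(\beta w_j,\mu^Ta_j)\le\sum_{j\in J}\big(h(q_j)-\xi_k\psi_k(\beta w_j,\mu^Ta_j)\big)^+\le\frac{\lambda}{2\beta}\Phi_k(0)+o(\lambda).$$
The terms are Lipschitz in $\mu$, so a finite net makes this uniform on any fixed bounded set of $\mu$. On such a set,
$$\sum_{j\in F}\psi_1(\beta w_j,\mu^Ta_j)\ge(1+\Omega(1))\lambda, \tag{16}$$
$$\sum_{j\in F}\psi_2(\beta w_j,\mu^Ta_j)\ge(\beta R_0+\Omega(1))\lambda. \tag{17}$$

*A point of small loss.* Maximize $\beta w^T(v-\hat x)$ over the points $v\in[0,1]^n$ that equal $\hat x$ outside $F$ and satisfy $Av=A\hat x$. By linear programming duality, the maximum equals the minimum over $\mu$ of the left side of (17). That sum is $O(\lambda)$ at $\mu=0$. By spread, it is at least $\Omega(\lambda|\mu|)-O(\lambda)$. Its minimizer is therefore bounded, so (11) and (17) give an optimal $v$ with $R(v)\le(G-\Omega(1))\lambda$.

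Take $(1-\varepsilon')v+\varepsilon'\hat x$ for a small constant $\varepsilon'>0$, and correct it on $F$. The result is a point $x$ that is interior on $F$, respects the fixings of the leaf, and satisfies
$$Ax=b-\frac2n\mathbf 1,\qquad\Delta(x)<\Delta^*.$$
Since the leaf is pruned, $x$ violates a valid inequality (1) from some row $i$. By Lemma 3.1, $|F\setminus M|=o(\lambda)$.

*No such inequality exists.* Let $p_j=\sigma(ta_{ij})$ on $F$ and $p_j=\hat x_j$ elsewhere, where $t$ is chosen so that $A_ip=A_i\hat x$. The number $t$ is bounded. Indeed, both $\sum_Fa_{ij}p_j$ and $\sum_Fa_{ij}(1-p_j)$ are $\Omega(\lambda)$, while one of them is at most $|F|/|t|$. By (16),
$$H(p)=\sum_{j\in F}\big(\ln(1+e^{ta_{ij}})-ta_{ij}p_j\big)=\sum_{j\in F}\psi_1(\beta w_j,ta_{ij})\ge(1+\Omega(1))\lambda.$$

Replace $p$ on $F\setminus M$ by any binary assignment. Then correct it on $F\cap M$ so that row $i$ has activity $b_i-1/n$. The coordinates in $F\cap M$ move by $o(1)$, and the entropy changes by $o(\lambda)$. Lemma 2.2, with row $i$ and $\eta=1/n$, now gives a binary vector with activity in $[b_i-2/n,b_i]$. This vector has the chosen assignment on $F\setminus M$ and equals $x$ outside $F$. It satisfies (1) by validity.

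Average these vectors over a random assignment whose mean is $x$ on $F\setminus M$. The average $x'$ satisfies (1), equals $x$ outside $M$, and has $A_ix'\ge A_ix$. The left side of (1) at $x'$ minus its value at $x$ is $\alpha A_i(x'-x)\ge0$. Thus $x$ satisfies (1), a contradiction. □

Theorems 3.3, 3.4, and 3.6 together prove the four limits in Section 1.

## 4. Conclusions and Future Research

For continuous Chu–Beasley instances with a fixed number $m\ge2$ of constraints, this paper identifies the best tree size exponent that merged knapsack cover inequalities can achieve under variable branching. Approximate merging and merging without overlap leave the exponent at $m$. Exact merging with one overlapping variable lowers it to $\kappa_m$, and no other choice of these inequalities lowers it further.

The construction uses many cuts, each with a merging set of logarithmic size. The experiments in [1] use one cut with the largest admissible merging set, whose dense subset sums leave little for exact merging to detect. This suggests testing small merging sets computationally. The theorems are asymptotic and do not predict running times on the benchmark instances, which have at most 500 variables and integer weights from a fixed range.

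Two questions remain open. The first is how many exact inequalities are needed before the exponent drops below $m$. The second is how the comparison changes when the tree may branch on general disjunctions.

## References

[1] Vitor F, Easton T. Approximate and exact merging of knapsack constraints with cover inequalities. Optimization. 2020. DOI: 10.1080/02331934.2020.1719492.

[2] Chu PC, Beasley JE. A genetic algorithm for the multidimensional knapsack problem. J Heuristics. 1998;4(1):63–86.

[3] Chvátal V. Hard knapsack problems. Oper Res. 1980;28(6):1402–1411.

[4] Gu Z, Nemhauser GL, Savelsbergh MWP. Lifted cover inequalities for 0-1 integer programs: Complexity. INFORMS J Comput. 1999;11(1):117–123.

[5] Hunsaker B, Tovey CA. Simple lifted cover inequalities and hard knapsack problems. Discrete Optim. 2005;2(3):219–228.

[6] Lueker GS. On the average difference between the solutions to linear and integer knapsack problems. In: Applied Probability–Computer Science: The Interface. Vol. 1. Boston: Birkhäuser; 1982. p. 489–504.

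[7] Dyer ME, Frieze AM. Probabilistic analysis of the multidimensional knapsack problem. Math Oper Res. 1989;14(1):162–176.

[8] Dey SS, Dubey Y, Molinaro M. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

[9] Borst S, Dadush D, Mikulincer D. Integrality gaps for random integer programs via discrepancy. arXiv:2203.11863.

[10] Kaparis K, Letchford AN. Separation algorithms for 0-1 knapsack polytopes. Math Program. 2010;124:69–91.

[11] Borgs C, Chayes J, Pittel B. Phase transition and finite-size scaling for the integer partitioning problem. Random Struct Algorithms. 2001;19:247–288.

[12] Erdős P. On a lemma of Littlewood and Offord. Bull Amer Math Soc. 1945;51:898–902.

[13] Pisinger D. An exact algorithm for large multiple knapsack problems. Eur J Oper Res. 1999;114(3):528–541.

[14] Pudlák P, Impagliazzo R. A lower bound for DLL algorithms for k-SAT. In: Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms; 2000. p. 128–136.
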